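\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{{\bf Var}}
\DeclareMathOperator{\Op}{Op}
\newcommand{\I}{\mathbb I}
\newcommand{\sa}{\mathfrak a}

\begin{document}

\begin{center}
{\LARGE\textbf{On Stigler's theorem for finite population trimmed means\\[4pt] and Cram\'er's theorem under Gaussian dependence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
By Stigler's theorem, the trimmed mean of independent, identically distributed observations is asymptotically normal if and only if their distribution has no gap at either trimming point. We determine what remains of this theorem for simple random samples drawn without replacement. A local no-gap condition is sufficient, with no assumptions on moments or smoothness, and it is necessary for normality over a range of sample sizes. For a single sequence of sample sizes it is not necessary: there are bounded populations whose trimmed mean is asymptotically normal but not asymptotically linear. The reason is that Cram\'er's decomposition theorem fails under Gaussian dependence. For every correlation $0<|\rho|<1$ we construct a strictly convex and a strictly concave increasing function of two $\rho$-correlated normal variables whose sum is exactly normal.
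\end{abstract}

\noindent\textbf{MSC classes:} 62E20, 62D05, 62E10

\section{Introduction and results}

For independent and identically distributed (i.i.d.) observations, it is known exactly when a trimmed mean is asymptotically normal. If the trimming proportions are fixed, this happens if and only if both trimming quantiles are unique (Stigler \cite{S}). For proportions tending to zero, necessary and sufficient conditions were found by Cs\"org\H{o}, Haeusler and Mason \cite{CHM} and by Griffin and Pruitt \cite{GP}. For samples \emph{drawn without replacement}, the case of the sample mean was settled by Erd\H{o}s and R\'enyi \cite{ER} and H\'ajek \cite{H}, but for trimmed means only sufficient conditions seem to be known; see Shao \cite{Sh} and \v Ciginas \cite{C}. The latter paper bounds every spacing of the population, and remarks that its conditions appear too strong beside Stigler's. We give the finite population form of Stigler's condition, and show that one half of his theorem is then false.

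Let $x_1\le\dots\le x_N$ be the values of a population, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a simple random sample of size $n$ drawn from it without replacement. We consider a sequence of populations and sample sizes with $n_*=\min\{n,N-n\}\to\infty$, and suppress its index. For fixed $0<t_1<t_2<1$, the trimmed mean is
\[
T_n=([t_2n]-[t_1n])^{-1}\sum_{j=[t_1n]+1}^{[t_2n]}X_{j:n}.
\]
We call it asymptotically normal if it converges in distribution to $\mathcal N(0,1)$ after some centering and scaling. Put
\[
Q(u)=x_{\lceil Nu\rceil},\qquad m=\frac1{t_2-t_1}\int_{t_1}^{t_2}Q(u)\,du,\qquad \delta_n=\Big(\frac1n-\frac1N\Big)^{1/2},
\]
and let $\sigma_W^2$ be the variance of the population Winsorized at $Q(t_1)$ and $Q(t_2)$. The counterpart of Stigler's condition is that $Q(t_2)>Q(t_1)$ eventually and, for $i=1,2$,
\begin{equation}\label{gap}
\frac{Q(t_i+c\delta_n)-Q(t_i-c\delta_n)}{Q(t_2)-Q(t_1)}\to0\qquad\text{for every } c>0.
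\end{equation}
For a fixed function $Q$, this is continuity at $t_1$ and $t_2$.

\begin{thm}\label{t1}
Assume that $n_*\to\infty$.
\begin{itemize}
\item[(i)] If \eqref{gap} holds, then $(t_2-t_1)(T_{n'}-m)/(\delta_{n'}\sigma_W)$ is asymptotically standard normal for all sample sizes $n'$ such that $\delta_{n'}/\delta_n\to\lambda\in(0,\infty)$.
\item[(ii)] Conversely, suppose that for every $\lambda$ in some open subinterval of $(0,\infty)$ there are sample sizes $n'$ such that $\delta_{n'}/\delta_n\to\lambda$ and $T_{n'}$ is asymptotically normal. Then \eqref{gap} holds.
\item[(iii)] If $T_n$ is asymptotically normal and \eqref{gap} holds at one trimming point, then it holds at the other.
\end{itemize}
\end{thm}

\noindent Nothing is assumed here about the population or the sampling fraction, and the interval in (ii) may be arbitrarily short. Stigler's theorem suggests that a single value of $\lambda$ should be enough. Our main result is that it is not. Write $T_n-\E T_n=U_1+R_1$, where $U_1$ is the linear part of the Hoeffding decomposition of Bloznelis and G\"otze \cite{BG}, that is, the projection on the linear statistics.

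\begin{thm}\label{t2}
For all $0<t_1<t_2<1$ and all sequences $n,N$ with $n_*\to\infty$, there are uniformly bounded populations such that $\Var T_n\sim\delta_n^2/(t_2-t_1)^2$ and $(T_n-\E T_n)/\sqrt{\Var T_n}$ is asymptotically standard normal, while \eqref{gap} fails at both trimming points and
\[
\liminf\ \Var R_1/\Var T_n>0 .
\]
\end{thm}

\noindent Thus no condition that makes $R_1$ negligible, as those of \cite{BG,C} do, can be necessary for the asymptotic normality of trimmed means.

To see where Theorem \ref{t2} comes from, note that every limit of $T_n$ has the form $F(Z_1)+G(Z_2)$ plus an independent normal variable, with $F$ convex, $G$ concave and $Z_1,Z_2$ standard normal (Lemma \ref{l1} below). Limits of this form were found in \cite{CHM,GP}. When the trimming proportions tend to zero, $Z_1$ and $Z_2$ are independent, and by Cram\'er's theorem \cite{Cr} the limit is normal only if $F$ and $G$ are affine. In Stigler's case they are correlated, but a fixed distribution produces only functions that are linear on each half-line. A sequence of finite populations produces arbitrary shapes together with the correlation
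\begin{equation}\label{rho}
\rho=\Big(\frac{t_1(1-t_2)}{t_2(1-t_1)}\Big)^{1/2}.
\end{equation}
So the necessity of \eqref{gap} depends on whether Cram\'er's theorem survives Gaussian dependence.

\begin{thm}\label{t3}
Let $(Z_1,Z_2)$ be a standard bivariate normal vector with correlation $0<|\rho|<1$. There are $C^\infty$ functions $F,G$, with $F',G'$ bounded between positive constants and $F''>0>G''$ everywhere, such that $F(Z_1)+G(Z_2)$ is exactly standard normal.
\end{thm}

\noindent In other words, two non-normal variables joined by a Gaussian copula can have a normal sum, however weak their dependence is. If the copula may be chosen freely, normal sums are much easier to arrange; see, e.g., Griffiths and Hamza \cite{GH}. Here only the two marginal laws may be varied. The proof borrows two general ideas: relaxing a problem by random functions and replacing the randomness by fast oscillations (Young \cite{Y}), and iterating such oscillations at growing frequencies (Nash \cite{N}). The functions obtained are close to affine ones, and we do not describe all pairs $F,G$ with a normal sum.

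\section{Proofs}

We first prove Theorem \ref{t1} and deduce Theorem \ref{t2} from Theorem \ref{t3}. Write $\delta=\delta_n$. Let $(Z_1,Z_2)$ have correlation \eqref{rho}, and let $Z_0$ be an independent standard normal variable.

\begin{lem}\label{l1}
Let $A>0$ be norming constants. If $T_n/A$ is tight after centering, then
\begin{equation}\label{bd}
\delta\{Q(t_2+c\delta)-Q(t_1-c\delta)\}=O(A)\qquad\text{for every }c>0.
\end{equation}
If \eqref{bd} holds, every subsequence has a further subsequence along which, whenever $\delta_{n'}/\delta\to\lambda>0$,
\[
(T_{n'}-m)/A\Rightarrow F(\lambda Z_1)+G(\lambda Z_2)+\lambda\sigma Z_0 .
\]
Here $\sigma\ge0$, $F$ is convex, $G$ is concave, both are non-decreasing, and none of them depends on $\lambda$. The function $F$ is affine if and only if $\delta\{Q(t_2+c\delta)-Q(t_2-c\delta)\}=o(A)$ for all $c$; the same holds for $G$ and $t_1$. If both are affine, then $(t_2-t_1)(T_n-m)$ differs by $o_P(A)$ from the centered sample mean of the Winsorized population.
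\end{lem}

\begin{proof}
Let $d_i=x_{i+1}-x_i$, let $H_i$ be the number of sampled units among the first $i$, and put $B_i=(i/N-H_i/n)/\delta$. Since $n\delta\to\infty$, the process $B_{[Nt]}$ converges weakly to a Brownian bridge $B$ \cite[Theorem 24.1]{B}. Summing $X_{j:n}=x_N-\sum_id_i\I\{H_i\ge j\}$ over $j$ gives
\begin{equation}\label{rep}
T_n-m_n=\frac{n\delta}{[t_2n]-[t_1n]}\sum_id_i\int_0^{B_i}\I\{z_i<x<y_i\}\,dx ,
\end{equation}
where $y_i=(i/N-[t_1n]/n)/\delta$, $z_i=(i/N-[t_2n]/n)/\delta$, and $m_n$ is the mean of $Q$ over $([t_1n]/n,[t_2n]/n)$.

With probability bounded away from zero, $\max|B_i|<c+3$ and $B_i>c+1$ for $t_1/2\le i/N\le(1+t_2)/2$. Then all the integrals in \eqref{rep} are non-negative, and those with $y_i\ge1$, $z_i\le c$ are at least $1$. On the mirror event they are non-positive, and those with $y_i\ge-c$, $z_i\le-1$ are at most $-1$. Hence tightness implies \eqref{bd}.

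Assume \eqref{bd}. Then $m_n-m=o(A)$. Put $\iota(y)=\min\{y_+,1\}$ and $\psi(y,x)=(y-x)_+-y_++x\iota(y)$. The function $\psi$ is continuous, is convex in $x$, and vanishes for $|y|>|x|+1$. The integral in \eqref{rep} equals
\[
(\iota(y_i)-\iota(z_i))B_i+\psi(z_i,B_i)-\psi(y_i,B_i).
\]
Let $d_i'=\delta d_i/((t_2-t_1)A)$. Along a subsequence, the measures with masses $d'_i$ at $y_i$, and at $z_i$, converge vaguely to some $\mu_1$ and $\mu_2$, and the measures with masses $d'_i(\iota(y_i)-\iota(z_i))$ at $i/N$ converge weakly to a finite measure $\mu_0$ on $[t_1,t_2]$. Therefore
\[
(T_n-m)/A\Rightarrow\int B\,d\mu_0+\int\psi(z,B(t_2))\,\mu_2(dz)-\int\psi(y,B(t_1))\,\mu_1(dy).
\]
The first term is a non-negative combination of $B(t_1)$ and $B(t_2)$ plus an independent normal variable. Taking for $Z_1,Z_2$ the standardized $B(t_2),B(t_1)$, we get the stated form, in which $F''$ and $-G''$ are rescalings of $\mu_2$ and $\mu_1$. Monotonicity follows from $\mu_0\{t_2\}\ge\int(1-\iota)\,d\mu_2$ and $\mu_0\{t_1\}\ge\int\iota\,d\mu_1$.

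For the sample size $n'$, use \eqref{rep} with the same $\delta$. Then $y_i$ and $z_i$ change by $o(1)$, and $B$ is replaced by $\lambda B$. Finally, if $\mu_1=\mu_2=0$, only the sum $\delta\sum_{t_1\le i/N<t_2}d_iB_i$ remains, and this is the centered Winsorized mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Condition \eqref{gap} is the same for $n$ and $n'$. So we may take $n'=n$ in (i), and assume in (ii) that the interval contains $1$ and that $T_n$ is asymptotically normal.

(i) Apply Lemma \ref{l1} with $A=\delta(Q(t_2)-Q(t_1))$. Since $\sigma_W$ has the order of the range $Q(t_2)-Q(t_1)$, the Winsorized mean is asymptotically normal by \cite{ER}.

In (ii) and (iii), apply Lemma \ref{l1} with the norming constants of $T_n$. It suffices to show that $F$ and $G$ are affine. Indeed, the limit is non-degenerate, so the last statement of the lemma then gives $A=O(\delta(Q(t_2)-Q(t_1)))$, and \eqref{gap} follows. Below, constants count as normal variables. Note that removing an independent normal summand preserves normality.

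(iii) Say $G$ is affine, with slope $b\ge0$. Then $F(Z_1)+b\rho Z_1$ is normal. It is a non-decreasing function of $Z_1$, so it is affine.

(ii) By the convergence of types, $V_\lambda=F(\lambda Z_1)+G(\lambda Z_2)$ is normal for $\lambda$ near $1$. From $\PP\{V_1\ge F(x)+G(0)\}\ge\PP\{Z_1\ge x\}/2$, $x>0$, we see that $F$ grows at most linearly, and similarly so does $G$. Hence the cumulants of $V_\lambda$ are analytic in $\lambda>0$, and those of order at least three vanish identically. Thus $V=\lim_{\lambda\to\infty}V_\lambda/\lambda$ is normal, say $\mathcal N(\beta,s^2)$. On each of the four quadrants $V=aZ_1+bZ_2$, with $a=F'(\pm\infty)$ and $b=G'(\pm\infty)$. If $s=0$, these slopes vanish, so let $s>0$.

In polar coordinates $V=Yf(\theta)$, where $\theta$ is a uniform angle independent of $Y$, and $\E Y^{2k}=2^kk!=O(\sqrt k)(2k-1)!!$. Taking $k$-th roots of the moments gives $\max|f|=s$. Since $\E V^{2k}\ge k\beta^2s^{2k-2}(2k-1)!!$, we get $\beta=0$. So $f(\theta)$ has the moments, and hence the law, of $s\cos\theta$.

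On each of four arcs, $f$ is a sinusoid of amplitude $s_i=(a^2+2\rho ab+b^2)^{1/2}$, and $s_i>0$ because $f(\theta)$ has no atoms. Away from finitely many points, the density of $f(\theta)$ is locally a combination of the functions $(s_i^2-x^2)^{-1/2}$, with a positive coefficient for each arc that takes the value $x$. Such functions with distinct amplitudes are linearly independent, so all $s_i$ equal $s$. But $s_i$ is strictly increasing in $a,b\ge0$. Hence $F'(-\infty)=F'(\infty)$ and $G'(-\infty)=G'(\infty)$, and both functions are affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $F,G$ from Theorem \ref{t3} with the correlation \eqref{rho}. Put $f(x)=F(x/\sqrt{t_2(1-t_2)})$, $g(x)=G(x/\sqrt{t_1(1-t_1)})$ and $x_i=q(i/N)$, where
\[
q(u)=f'\Big(\frac{u-t_2}\delta\Big)\I\{u>t_2-\sqrt\delta\}-g'\Big(\frac{u-t_1}\delta\Big)\I\{u<t_1+\sqrt\delta\}.
\]
This function is bounded and non-decreasing. Condition \eqref{gap} fails at both points because $f'$ and $g'$ are strictly monotone. Passing to the limit in \eqref{rep} as before, we obtain
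\[
(t_2-t_1)(T_n-m_n)/\delta\Rightarrow\int_0^{B(t_2)}f'+\int_0^{B(t_1)}g'=F(Z_1)+G(Z_2)-F(0)-G(0).
\]
The hypergeometric moments satisfy $\sup_i\E B_i^4=O(1)$, so by \eqref{rep} the mean and the variance converge too.

By symmetry, the linear part of a function of $H_i$ is its linear regression on $H_i$. So the linear part of the $i$-th integral in \eqref{rep} is $\beta_iB_i$ with $0\le\beta_i\le1$. Along subsequences, $(t_2-t_1)R_1/\delta$ therefore converges in distribution to $F(Z_1)+G(Z_2)-aZ_1-bZ_2$ for some $a,b$. This variable is not constant, and Fatou's lemma completes the proof.
\end{proof}

The rest of the paper proves Theorem \ref{t3}, and the letters used so far lose their meaning. We look for $h=F^{-1}$ and $k=G^{-1}$. At first we let them depend slightly on auxiliary random angles. The law of the sum is linear in the density of the angles of $k$, and, because $\rho\ne0$, a change of this density can imitate any smooth function of $Z_1$. If the density of the angles of $h$ has narrow spikes, this lets us make the sum exactly normal (Lemma \ref{l4}). We then replace the angles just used by fast oscillations (Lemma \ref{l5}), and correct the new, much smaller, error with the roles of $h$ and $k$ exchanged. Lemma \ref{l3} starts the process.

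\paragraph{Parameters.}
The positive constants $C,c$ depend only on $\rho$. We fix a small $\eta>0$, then a large integer $p$, then a large $R$. The symbol $o(1)$ refers to $R\to\infty$ and is uniform in all other variables. For $j\ge0$ put
\[
\ell(t)=(R^2+t^2)^{1/2},\qquad L_j(t)=\big\{\log(R^{p^{2j}}+|t|)\big\}^{p^{j+1}} .
\]
Then
\begin{equation}\label{par}
(\log\ell)^p\le L_0,\qquad L_j^p\le L_{j+1}\le L_j^{2p},\qquad |(L_j^2)'|\le1 .
\end{equation}
In particular $\ell^CL_{j+5}^C=e^{o(L_j)}$ and $L_5^C=\ell^{o(1)}$.

\paragraph{Norms.}
For a function on a product of intervals and circles, its \emph{norm at scale $\omega$} is
\[
\|f\|_\omega=\sum_i\frac{\sup|\partial^if|}{\omega^{|i|}\,i!^2},
\]
where the sum is over multi-indices. For functions on the line, it is taken on intervals of bounded length. We use the following standard properties of this Gevrey norm (see \cite{R,K}). It is submultiplicative, and there are cutoff functions and partitions of unity of norm $C$ at scale $C$. Composing with a function of norm at most $\omega$ at scale $\omega$, or with its inverse in one variable when the derivative is at least $c$, multiplies the norm by at most $C$ if the scale is raised from $\omega\ge C$ to $\omega^C$. In one variable,
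\begin{gather}
\|f^{(i)}\|_{(1+1/K)\omega}\le(C\omega i^2K^2)^i\|f\|_\omega\qquad(K\ge1),\label{g1}\\
|\hat f(\xi)|\le C\|f\|_\omega e^{-c(|\xi|/\omega)^{1/2}},\qquad \|f\|_{C\omega}^2\le C\|f\|_\omega\sup|f| ,\label{g2}
\end{gather}
where in \eqref{g2} the support of $f$ has length at most $C$. The last bound follows from the Landau--Kolmogorov inequality.

Fix an even cutoff $\zeta$, equal to $1$ on $[-0.5,0.5]$ and supported in $(-0.6,0.6)$. The \emph{truncation} of $f$ at $\Lambda\ge1$ is obtained by restricting $\hat f$ to $[-\Lambda,\Lambda]$ and multiplying the result by a fixed cutoff equal to $1$ on the support of $f$. Its norm at scale $C\Lambda$ is at most $C\int_{-\Lambda}^\Lambda|\hat f|$.

For large $M$ put $W_M(\xi)=\exp\{(|\xi|^{1/4}-M)_+\}$ and
\[
\langle f\rangle_M=\sup|\hat f|W_M,\qquad[f]_M=\int|\hat f|W_M,\qquad[f]'=\int|\hat f(\xi)|(1+|\xi|)\,d\xi .
\]
Since $\min\{|\xi|M^{-3},|\xi|^{1/4}\}\le|\xi|^{1/2}/M$, we have
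\begin{equation}\label{wt}
W_M(\xi'+\xi)\le W_M(\xi')\,e^{|\xi|^{1/2}/M},\qquad W_M\le e^{|M-M'|}W_{M'} .
\end{equation}
Let $\zeta_1(u)=\zeta(100u)$, and define $s_M$ and $V_M$ by $2\pi\hat s_M=\hat\zeta_1*W_M^{-1}$ and $2\pi\hat V_M=\hat\zeta_1*W_M$. By \eqref{g2} and \eqref{wt}, uniformly in $\xi$ as $M\to\infty$,
\begin{equation}\label{sv}
\hat s_M\sim W_M^{-1},\qquad\hat V_M\sim W_M .
\end{equation}
The function $s_M$ is supported in $[-0.006,0.006]$. Convolution with $V_M$ means the Fourier multiplier $\hat V_M$, applied to functions with $[f]_M<\infty$. It enlarges supports by at most $0.006$, as one sees by approximating $W_M$ from below by integrable functions.

\begin{lem}\label{l2}
Let $q$, $f$, $y$ and $\Psi$ have supports of diameter at most $C$.
\begin{itemize}
\item[(i)] We have $\langle q\rangle_M\le C\|q\|_M$. Multiplication by $q$ has norm at most $C(|q|_{C^2}+e^{-c\sqrt M}\|q\|_M)$ for both $\langle\cdot\rangle_M$ and $[\cdot]_M$.
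\item[(ii)] If $\|\partial_v^l\Psi(\cdot,v)\|_M\le1$ for $l\le3$ and all $v$, then for $i+i'\le1$
\[
\Big[\int\Psi(u,\cdot-u)f^{(i)}(u)\,y^{(i')}(\cdot-u)\,du\Big]_M\le CM^2\langle f\rangle_M[y]' .
\]
\item[(iii)] If $M'\le M$, then $[f]_M\le CM^4\sup|f|+e^{M'-M}[f]_{M'}$.
\item[(iv)] Let $\mathcal Qf$ be $\sum_{i\le K}q_if^{(i)}$ or $\sum_{i\le K}(q_if)^{(i)}$, where $\|q_i\|_\omega\le\gamma^{i+1}$, $\omega\ge1$ and $\gamma\omega K^4\le c$. Then there is $\tilde f$, supported in the support of $f$, with $\|\tilde f\|_{3\omega}\le2\|f\|_\omega$ and $\|\tilde f+\mathcal Q\tilde f-f\|_{3\omega}\le(2\gamma)^K\|f\|_\omega$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{g2} and \eqref{wt}; split $\int|\hat q|e^{|\xi|^{1/2}/M}$ at $|\xi|=M^2$. In (ii), expand $\Psi$ in exponentials $e^{\mathrm i(\xi_1u+\xi_2v)}$, with coefficients $O(e^{-c(|\xi_1|/M)^{1/2}}(1+|\xi_2|)^{-3})$. By \eqref{wt}, one exponential contributes at most $e^{|\xi_1|^{1/2}/M}(1+|\xi_1|+|\xi_2|)\langle f\rangle_M[y]'$. For (iii), split the integral at $|\xi|=M^4$. In (iv), \eqref{g1} gives $\|\mathcal Qf\|_{(1+1/K)\omega'}\le2\gamma\|f\|_{\omega'}$ for $\omega\le\omega'\le3\omega$. Take $\tilde f=\sum_{i<K}(-\mathcal Q)^if$.
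\end{proof}

\paragraph{The starting pair.}
Put $\kappa=\ell^{-20}$, $\varepsilon=\int\kappa\asymp R^{-19}$, $q_+(v)=\int_v^\infty(z-v)\kappa(z)\,dz$ and $q_-(v)=q_+(-v)=q_+(v)+\varepsilon v$. Define $1/b_\pm=(2+2\rho)^{1/2}\pm\varepsilon/2$ and, for each sign (which we often omit), positive numbers $a,\alpha,\sigma,\gamma$ by
\[
a^2+2\rho ab+b^2=1,\qquad\alpha=a^2+\rho ab,\qquad\sigma^2=a^2b^2(1-\rho^2),\qquad\gamma=(1-\alpha)/\alpha .
\]
Then $1/a_+-1/a_-=-\varepsilon+O(\varepsilon^2)$, and $\gamma$ and $b/a$ are $1+O(\varepsilon)$. Let
\begin{gather*}
k_0(v)=\frac v{b_+}+q_+(v)=\frac v{b_-}+q_-(v),\qquad
h_\pm(u)=\frac ua-\frac ba\Big\{q_\pm+\frac{\sigma^2}2(1-\gamma^2)q_\pm''\Big\}(\gamma u),\\
h_0=\tfrac12(h_++h_-)+\tfrac12(h_+-h_-)\tanh(u/R).
\end{gather*}
These functions are analytic for $|\mathrm{Im}\,u|\le c\ell(\mathrm{Re}\,u)$, and there $h_+-h_-=O(\varepsilon^2\ell)$. In the part of this region where $\pm\mathrm{Re}\,u\ge-2R$, we thus have
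\begin{equation}\label{st}
h_0-h_\pm=O(\ell^{-37}),\qquad q_\pm^{(i)}=O(\ell^{-18-i}),\quad i\le4 .
\end{equation}
On the real line, $h_0'$ and $k_0'$ equal $(2+2\rho)^{1/2}+o(1)$, and
\begin{equation}\label{curv}
h_0''=-(1+o(1))\kappa,\qquad k_0''=\kappa .
\end{equation}

Let $\varphi,\Phi$ and $\varphi_\rho,\Phi_\rho$ be the densities and distribution functions of $Z_1$ and of $(Z_1,Z_2)$. We always write $t=u+v$. For either sign,
\begin{equation}\label{lin}
\varphi_\rho(u/a,v/b)=(ab/\sigma)\,\varphi(t)\varphi(w),\qquad w=(\alpha t-u)/\sigma .
\end{equation}
Use the sign of $t$, and put $d=|\alpha t-u|$. The differences $h_0(u)-u/a$ and $k_0(v)-v/b$ are $O(\ell(t)^{-18})$ if $d\le\ell(t)/10$, and $O(\varepsilon d)$ otherwise. Insert this in the exponent of $\varphi_\rho$. If $h-h_0$ and $k-k_0$, possibly complex, have norm $O(1/\ell)$ at a scale $\omega\ge C$, we obtain on unit squares
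\begin{equation}\label{ker}
\|\varphi_\rho(h,k)/\varphi(u+v)\|_\omega\le Ce^{-cd^2}.
\end{equation}
Where $d\le C$, the reciprocal also has bounded norm.

At a point $u$, the parameter $L_j$ means $L_j(u/\alpha)$, and at a point $v$ it means $L_j(v/(1-\alpha))$, with the sign of that point. These two arguments are within $Cd$ of $t$. By \eqref{par} and \eqref{wt}, passing between $u$, $v$ and $t$ changes $\ell$, $L_j$, $e^{L_j}$ and $W_{L_j}$ by factors of at most $e^{C(1+d)}$. Such factors are absorbed by \eqref{ker}, and we shall not mention them again.

\paragraph{Randomized pairs.}
Let $h(u,\theta)$ and $k(v,\theta')$ depend on two separate families of angles, locally on finitely many. Let $\mu(u,\theta)$ and $\nu(v,\theta')$ be probability densities with respect to the uniform laws $d\theta$ and $d\theta'$. Define
\[
H(u,v)=\iint\Phi_\rho(h,k)\,\mu\nu\,d\theta\,d\theta',\qquad D(t)=\int(\partial_uH)(u,t-u)\,du,\qquad r=\frac{D-\Phi}\varphi .
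\]
Since $H$ vanishes at both ends of the line $u+v=t$, we may replace $\partial_u$ by $\partial_v$ here. If $h$ and $k$ are increasing and do not depend on the angles, then $D$ is the distribution function of $h^{-1}(Z_1)+k^{-1}(Z_2)$. Our aim is $r=0$.

For a function $\chi$ with primitive $\bar\chi$, put
\[
\Gamma\chi(u)=\partial_u\int\bar\chi(h)\mu\,d\theta=\int\Big\{\chi(h)\mu\,\partial_uh+\partial_u\mu\int_{h_0}^h\chi\Big\}d\theta .
\]
If $(k,\nu)$ is replaced by $(\tilde k,\tilde\nu)$, then $D(t)$ changes by
\begin{equation}\label{chg}
\int\Gamma\chi_v(t-v)\,dv,\qquad\chi_v(x)=\int\Big\{\tilde\nu\int_{k_0}^{\tilde k}\varphi_\rho(x,z)\,dz-\nu\int_{k_0}^{k}\varphi_\rho(x,z)\,dz\Big\}d\theta' .
\end{equation}
A symmetric formula holds for a change of $(h,\mu)$. After a partition of unity in $(u,v)$, each change of $r$ below is therefore a sum of integrals as in Lemma \ref{l2}(ii), with $\Psi$ estimated by \eqref{ker}.

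The angles are attached to \emph{sites}. The sites on the $u$-axis are the integers $n$, of class $1$ for odd $n$ and of class $3$ for even $n$. The sites on the $v$-axis are the points $\sqrt2\,n$, of class $0$ for even $n$ and of class $2$ for odd $n$. Classes are counted modulo $4$. The \emph{core} of a site is its $0.3$-neighbourhood. A site that carries an angle is called \emph{open}.

Initially all sites are open. For a site of class $i\in\{0,1,2,3\}$ put $N=\lceil L_{i+1}\rceil$, and let its angle lie in $\mathbb R/2N\mathbb Z$. Let $\beta_n$ be the even function on this circle with
\[
\beta_n(l+z)=2\pi(l+1-\zeta(z))/N,\qquad l=0,\dots,N-1,\quad 0\le z\le1.
\]
It has norm $C$ at scale $C$, and $e^{\mathrm il\beta_n}$ has mean zero for $0<|l|<N$. We start with
\begin{equation}\label{init}
h=h_0+Ag,\qquad A=\ell(u)^{-21},\qquad g=\cos\Big(\sum_n\zeta(u-n)\beta_n(\theta_n)\Big),
\end{equation}
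and define $k$ in the same way, using $\zeta(v/\sqrt2-n)$. At each point one of the cutoffs equals $1$. So, everywhere, $g$ has the same moments of order less than $N$ as the cosine of a uniform angle.

Later we shall close sites and reopen them. On the core of an open site we shall always have $h=\bar h(u)+Ag$, or $k=\bar k(v)+Ag$, where $g$ is a function of the angle of that site only, with these same moments. On the $u$-axis put
\[
e_0=2g/A,\qquad e_1=8(2g^2-1)/A^2+(au/\alpha)e_0 ,
\]
and define $e_0$ on the $v$-axis likewise. These functions have mean zero. Up to Taylor terms containing the factor $A^2$,
\begin{equation}\label{e01}
\int e_0f(x+Ag)\,d\theta=f'(x),\qquad\int e_1f(x+Ag)\,d\theta=f''(x)+(au/\alpha)f'(x).
\end{equation}
A \emph{spike of order $j$} at a site $u_0$ is a summand of the density of the form
\begin{equation}\label{spk}
e^{-L_j}\big\{(s_M(u-u_0)+f_0(u))\,e_0+f_1(u)\,e_1\big\},\qquad M=L_{j+2},
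\end{equation}
with the parameters taken at $u_0$. Here $f_0,f_1$ are supported within $0.02$ of $u_0$, $\langle f_0\rangle_M+\langle f_1\rangle_M\le C\eta$, and $f_0=f_1=0$ unless $j=0$. Spikes at the sites of the $v$-axis are defined likewise.

Let $\pi_\tau$, $\tau\in\frac1{20}\mathbb Z$, be a partition of unity with $\pi_\tau$ supported within $0.05$ of $\tau$. A \emph{state of order $j$} is a randomized pair with the following properties.
\begin{itemize}
\item[(a)] The sites of classes $j$, $j+1$, $j+2$ are open. Those of class $j+3$ are open only if $j=0$. For classes $j$ and $j+1$, we have $e^{-L_j}\le A\le C\ell^{-21}$ and $L_{j+2}=A^{-o(1)}$, and the moments of $g$ are as above for orders less than $L_{j+1}$.
\item[(b)] The densities are sums of densities $\mu^0,\nu^0$, of spikes of order $j$ at the sites of class $j+1$, and, if $j\ge1$, of spikes of order $j-1$ at the sites of class $j$.
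\item[(c)] The functions $h-h_0$, $k-k_0$, $\mu^0-1$, $\nu^0-1$ have norm $O(1/\ell)$ at scale $L_{j+1}^{\sqrt p}$, and at scale $L_j$ on the cores of classes $j$ and $j+1$. The derivatives of $h-h_0$ and $k-k_0$ in $u$ and $v$, up to order four, are $o(\kappa)$.
\item[(d)] For all $\tau$ we have $[\pi_\tau r]_{L_{j+2}}\le e^{-L_{j+1}}$, with the parameters taken at $\tau$.
\end{itemize}
Since $p$ is large, the powers $\omega^C$ of the scales in (c) are below $L_{j+2}$. So Lemma \ref{l2} applies to a state of order $j$ with $M=L_{j+2}$.

\begin{lem}\label{l3}
There is a state of order $0$, with $h$ and $k$ given by \eqref{init} and $\nu=1$.
\end{lem}

\begin{proof}
The density $\mu$ constructed below has bounded $C^1$ norm. Expand \eqref{chg} in powers of $Ag$, and estimate the coefficients by \eqref{ker} and Cauchy's inequality with radius $1/\ell$. This shows that replacing $g$ in $k$ by the cosine of one uniform angle changes $r$ by $O(e^{-4L_1})$. When $\mu=1$, the same holds for $h$. We make these replacements in Steps 1--3.

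Fix an integer $n$, use its sign (plus if $n=0$), and take $\ell$ and $L_j$ at $u=n$. Call a function of $t$ \emph{negligible} if it is $O(e^{-4L_1-c(t-n/\alpha)^2})$.

\emph{Step 1: the error $r_0$ for $\mu=1$.} Write $h=u/a+P_1$ and $k=v/b+P_2$, and put $h_z=u/a+zP_1$, $k_z=v/b+zP_2$. The linear pair has no error. Differentiating in $z$, we find that $r_0(t)$ is the mean over the angles of
\begin{equation}\label{seg}
\int_0^1\!\!\int(P_1\,\partial_vk_z+P_2\,\partial_uh_z)\frac{\varphi_\rho(h_z,k_z)}{\varphi(t)}\,du\,dz .
\end{equation}
Let $|t-n/\alpha|\le C\ell^{1/2}$. As in \eqref{ker}, the range $|w|>\ell^{1/2}$ contributes $O(e^{-c\ell})$. The rest, written as an integral over $w$, is analytic in $t$ in the complex disc of this radius. By \eqref{st} and \eqref{lin}, it equals
\[
\int_{|w|\le\ell^{1/2}}\big\{aP_1(\alpha t-\sigma w)+bP_2((1-\alpha)t+\sigma w)\big\}\varphi(w)\,dw+O(\ell^{-35}).
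\]
The random terms have mean zero. In the Taylor expansion in $w$, the odd terms integrate to zero, and the terms of orders zero and two cancel up to $O(\ell^{-22})$ by the definition of $h_\pm$. So this analytic function is $O(\ell^{-22})$.

\emph{Step 2: removing errors that are analytic in $w$.} For a function $\sa(u,w)$ supported in $|u-n|\le1$, put
\[
\Op(\sa)(t)=\sigma^{-1}\int\sa(u,w)\varphi(w)\,du,\qquad w=(\alpha t-u)/\sigma .
\]
At $x=u/a$, $z=v/b$, a direct computation gives
\[
\partial_x\log\varphi_\rho(x,z)=-au/\alpha+\lambda w,\qquad\lambda=\frac{\rho\sigma}{b\alpha(1-\rho^2)}\ne0 .
\]
By \eqref{st}, \eqref{lin}, \eqref{e01} and the symmetric form of \eqref{chg}, adding $f(u)e_i$ to $\mu$ therefore adds $a\Op(f\sa_i)$ to $r$, where
\[
\sa_0=1+\tilde\sa_0,\qquad\sa_1=\lambda w+\tilde\sa_1 .
\]
The functions $\tilde\sa_i$ are analytic in $|w|\le\ell^{1/2}$, and there their norm in $u$ is at most $\ell^{-10}$ at scale $C$.

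Now let $\sa$ be analytic in $|w|\le\ell^{1/2}$, with norm in $u$ at most $B\le\ell$ at a scale $C\le\omega\le L_2$. Suppose also that $|\sa|\varphi(w)\le\ell^Ce^{-cw^2}$ for real $w$. We claim that there is $f$, supported in the $u$-support of $\sa$, such that
\begin{equation}\label{dec}
\|f\|_{C\omega}\le CB\quad\text{and}\quad\Op(f\sa_0)-\Op(\sa)\ \text{ is negligible}.
\end{equation}
Replace $\sa$ and $\sa_0$ by their Taylor polynomials in $w$ of degree $K=\lceil L_1\rceil$. Considering $|w|\le\ell^{1/4}$ and $|w|>\ell^{1/4}$ separately, we see that the errors are negligible. Integration by parts gives $\Op(f\,\mathrm{He}_i(w))=\Op((-\sigma\partial_u)^if)$ for the Hermite polynomials, and the Hermite coefficients of $w^i$ have sum at most $i^i$. Hence, by Cauchy's inequality and \eqref{g1}, the first polynomial may be replaced by a function of $u$ alone, of norm at most $2B$ at scale $2\omega$. In the same way, $f$ times the second polynomial may be replaced by $f+\sum_{i\le K}(q_if)^{(i)}$, with $\|q_i\|_C\le\ell^{-(i+1)/4}$. Lemma \ref{l2}(iv) gives \eqref{dec}.

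We have $r_0=\sum_n\Op\big(\chi_n(u)r_0((u+\sigma w)/\alpha)\big)$ for a partition of unity $\chi_n$, apart from the transition at $u=0$, where $\alpha$ and $\sigma$ depend on the sign. To include this transition, put $\Sigma(t)=\sum_n\Op(\chi_n)(t)$, and choose the signs gradually: split $\chi_n$ into the two parts $\frac12\chi_n(u)(1\pm\tanh(t/R))$, where $t=(u+\sigma w)/\alpha$, and use the sign $\pm$ for the corresponding part. Then $\Sigma=1$ exactly. A part whose sign is opposite to that of $n$ has the factor $O(e^{-c|n|/R})$. It is negligible if $|n|>R^{3/2}$. If $|n|\le R^{3/2}$, the estimates of $\tilde\sa_i$ hold for both signs, since then $\varepsilon\ell^2=o(\ell^{-10})$ and only $\tilde\sa_0$ is needed.

By Step 1 and \eqref{dec}, we can thus add to $\mu$ a term $fe_0$, with $\|f\|_C=O(\ell^{-22})$, which reduces $r$ to $O(e^{-4L_1})$. This term has norm $O(1/\ell)$.

\emph{Step 3: the spikes.} Let $n$ be odd, $M=L_2$ and $s=s_M(\cdot-n)$. The derivative of $E(u)=\zeta(u/\eta)\I\{u>0\}$ is $\delta_0-\psi$, where $\delta_0$ is the unit mass at $0$ and $\psi$ is a bump function depending only on $\eta$. Put $f_1=E*s/(\lambda\sigma)$. Then $\langle f_1\rangle_M\le C\eta$ and
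\[
\Op(s\sa_0+f_1\sa_1)=\Op(\psi*s)+\Op(s\tilde\sa_0+f_1\tilde\sa_1).
\]
Since $|\hat s|\le2$, the norm and the scale of $\psi*s$ are bounded in terms of $\eta$. By \eqref{dec}, the first term is cancelled by $\Op(f\sa_0)$ for a function $f$ of the same kind. We include $e^{-L_0}fe_0$ in $\mu^0$.

In the second term, truncate $s$ and $f_1$ at $L_1^3$. The change is negligible by \eqref{g2}. Then \eqref{dec} cancels this term by $\Op(f_0\sa_0)$, where $f_0$ has norm at most $\ell^{-9}$ at scale $CL_1^3$. So $\langle f_0\rangle_M=o(1)$, and we have a spike \eqref{spk} whose effect on $r$, together with that of $e^{-L_0}fe_0$, is negligible.

Summing over $n$ and returning to the original angles, we get $r=O(e^{-4L_1})$. Moreover $[\pi_\tau r]_{L_1}\le\ell^C$, by \eqref{seg} and by Lemma \ref{l2}(ii) with $u$ and $v$ exchanged, because $k$ has scale $C$ and $\nu=1$. Lemma \ref{l2}(iii) now gives (d). Properties (a)--(c) hold by construction.
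\end{proof}

We now pass from order $j$ to order $j+1$. We take $j$ even; for odd $j$, exchange $u$ and $v$. Write $L=L_j$ and $M=L_{j+2}$.

First we \emph{prepare} the state. If $j\ge1$, reopen each site $u_0$ of class $j+3$ by adding
\[
e^{-L_{j+1}}\zeta(1.6(u-u_0))\cos\theta
\]
to $h$, with a new angle $\theta\in\mathbb R/2\pi\mathbb Z$ and $L_{j+1}$ taken at $u_0$. No other angle acts on the support of this term. Also add a spike of order $j+1$ at each site of class $j+2$. By \eqref{chg} and Lemma \ref{l2}(ii), these changes contribute at most $\ell^CL_{j+3}^Ce^{L_j-L_{j+1}}$ to $[\pi_\tau r]_M$. So the prepared state satisfies
\begin{equation}\label{prep}
|\!|\!|r|\!|\!|:=\sup_\tau e^{L_{j+1}(\tau)/2}[\pi_\tau r]_{M(\tau)}\le1 .
\end{equation}

\begin{lem}\label{l4}
In the prepared state, we can make $r$ vanish identically by adding to $\nu$, on each core of class $j$, at most $C$ terms $y(v)Y(v,\theta')$. Here $y$ is supported within $0.28$ of the site, $[y]'\le e^{-L_{j+1}/3}$, $\|Y\|_M\le1$ and $\int Y\,d\theta'=0$.
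\end{lem}

\begin{proof}
Fix $\tau$. As $\sqrt2$ is irrational, there are sites $u_0$ of class $j+1$ and $v_0$ of class $j$ with $|u_0+v_0-\tau|\le0.05$ and $|u_0-\alpha\tau|\le C$. Let $\bar F$ be the inverse of $\bar h$ on the core of $u_0$. A \emph{window} is a function $\psi$ supported within $0.2$ of $u_0$, of norm $L^C$ at scale $L^C$. To a window we associate
\[
\chi(x)=e^{-\tau(\bar F(x)-u_0)}\psi(\bar F(x))\bar F'(x).
\]
By the definition of $\Gamma$, we have $\Gamma\chi(u)=e^{-\tau(u-u_0)}\mathcal G\psi(u)$, where
\begin{equation}\label{G}
\mathcal G\psi(u)=\psi(u)+(\partial_u-\tau)\int\mu\int_0^{\Delta}e^{-\tau z}\psi(u+z)\,dz\,d\theta,\qquad\Delta=\bar F(h(u,\theta))-u=O(A).
\end{equation}

\emph{Step 1: imitating $\chi$.} We find $Y$, of mean zero and with $\|Y\|_M\le\exp(L^C)$, such that adding $yY$ to $\nu$ on the core of $v_0$ changes $r$ by
\begin{equation}\label{conv}
e^{(t-\tau)^2/2}(y*\mathcal G\psi)(t)+r_1(t),\qquad[\pi_{\tau'}r_1]_{M(\tau')}\le e^{-2L-c(\tau'-\tau)^2}[y]' .
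\end{equation}
Put $x_0=\bar h(u_0)$ and
\[
f(x,v)=\varphi(\tau)e^{-\tau(u_0+v-\tau)}\chi(x)/\varphi_\rho(x,\bar k(v)).
\]
By the remark after \eqref{ker}, $f$ has norm $L^C$ at scale $L^C$. In its Fourier integral in $x-x_0$, keep the frequencies $|\xi|\le\Lambda$, and replace the exponentials by their Taylor polynomials of degree less than $K=\lceil\Lambda^3\rceil$. This gives a polynomial $P(x,v)$ in $x$.

If $\Lambda$ is a large fixed power of $L$, then by \eqref{g2} the discarded frequencies have norm at most $e^{-4L}$ at scale $L^C$. For $|\mathrm{Im}\,x|\le1$ and any fixed $c'>0$, the Taylor remainder of each exponential is at most
\[
e^\Lambda(\Lambda|x-x_0|)^K/K!\le2^{-K}e^{c'|x-x_0|^2}.
\]
So $P-f$ has local norm at most $e^{-3L+2c'|x-x_0|^2}$ at scale $L^C$.

The quotient $\partial_z^i\varphi_\rho(x,z)/\varphi_\rho(x,z)$ is a multiple of $\mathrm{He}_i((z-\rho x)/\sqrt{1-\rho^2})$. \emph{Since $\rho\neq0$}, these quotients form a basis of the polynomials in $x$. Their centre $z/\rho$, at $z=\bar k(v)$, is within $C\ell$ of $x_0$. Hence
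\[
P(x,v)\varphi_\rho(x,\bar k(v))=\sum_{i<K}P_i(v)\,\partial_z^i\varphi_\rho(x,\bar k(v)),\qquad\|P_i\|_{L^C}\le(K^C\ell)^K .
\]
Let $A$ and $g$ now belong to $v_0$. As $6K<L_{j+1}$, the Chebyshev polynomials in $g$ of degree at most $3K$ are orthogonal. They give polynomials $Y_i(g)$, of norm at most $K^{CK}$, with
\[
\int Y_i\,g^l\,d\theta'=(i+1)!\,\I\{l=i+1\},\qquad0\le l\le3K .
\]
Put $Y=\sum_{i<K}P_iA^{-i-1}Y_i$. Since $A\ge e^{-L}$, its norm is at most $\exp(L^C)$.

Expand $\chi_v$ in \eqref{chg} in powers of $Ag$. The powers up to $3K$ give exactly $y(v)P(x,v)\varphi_\rho(x,\bar k(v))$. By \eqref{ker} and Cauchy's inequality, the higher powers, divided by $\varphi(u+v)$, give $y(v)$ times a function of norm at most
\[
(K^C\ell)^KA^{-K}(CA\ell)^{3K}e^{-cd^2}\le e^{-3L-cd^2}.
\]
If $P$ is replaced by $f$, then \eqref{chg} gives the main term of \eqref{conv}. The two errors are bounded by Lemma \ref{l2}(ii), provided that $c'$ is small. This proves \eqref{conv}.

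\emph{Step 2: isolating the spike.} Let $\mathcal G^0$ be the operator \eqref{G} with $\mu^0$ in place of $\mu$, and let $A$ belong to $u_0$. Expand $\psi(u+z)$ in \eqref{G} to $K'=\lceil L\rceil$ terms. Then $\mathcal G^0\psi$ becomes $\psi+\sum_{i\le K'}q_i\psi^{(i)}$, with $\|q_i\|_{L^C}\le A^{(i+1)/3}$. The remainder is at most $\ell^C(AL^C)^{K'}\le e^{-10L}$ in absolute value, so by \eqref{g2} it has norm $O(e^{-4L})$ at scale $L^C$. By Lemma \ref{l2}(iv), every window is therefore equal, up to an error of this norm, to $\mathcal G^0$ applied to a window with no larger support.

Let $\psi_1$ be a cutoff equal to $1$ within $0.03$ of $u_0$ and supported within $0.04$ of it. Choose $\psi_2$, supported in $u_0+[0.1,0.2]$, such that $\mathcal G^0\psi_2$ approximates $(\mathcal G^0\psi_1)(\cdot-0.15)$ in this sense. The spike does not meet $\psi_2$. Hence, up to an error of norm $O(e^{-4L})$,
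\begin{equation}\label{iso}
\mathcal G\psi_1-(\mathcal G\psi_2)(\cdot+0.15)=e^{-L}(\partial_u-\tau)S,\qquad S=(s_M(\cdot-u_0)+f_0)\,m_0+f_1m_1,
\end{equation}
where $m_i(u)=\int e_i\int_0^\Delta e^{-\tau z}dz\,d\theta$. By \eqref{e01} and (c), we have in the $C^2$ norm
\[
m_0=\bar F'(\bar h)+o(1)=a+o(1),\qquad m_1=\bar F''(\bar h)+\bar F'(\bar h)\{au/\alpha-\tau\bar F'(\bar h)\}+o(1)=O(1).
\]
(The function $m_1$ is needed only for $j=0$.) Lemma \ref{l2}(i) and \eqref{sv} now give
\begin{equation}\label{ell}
\sup_\xi\big|a^{-1}e^{\mathrm i\xi u_0}\hat S(\xi)\hat V_M(\xi)-1\big|\le C\eta .
\end{equation}

\emph{Step 3: an approximate inverse.} Put $E(u)=\mp e^{\tau u}\zeta_1(u)\I\{\pm u<0\}$, where $\pm$ is the sign of $\tau$. Uniformly in $\tau$, the function $E$ has bounded variation and $(\partial_u-\tau)E=\delta_0+E_1$ with $\|E_1\|_C\le C$. Choose a window $\psi_3$ such that $\mathcal G\psi_3$ approximates $E_1(\cdot-u_0-0.15)$ as in Step 2.

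Let $\phi$ be a function supported within $0.05$ of $\tau$, and put $\tilde\phi=e^{-(t-\tau)^2/2}\phi$. Apply Step 1 to the windows $\psi_1,\psi_2,\psi_3$ with the functions
\[
y_1=a^{-1}e^LE*V_M*\tilde\phi(\cdot+u_0),\qquad y_2=-y_1(\cdot+0.15),\qquad y_3=-\tilde\phi(\cdot+u_0+0.15).
\]
They are supported within $0.28$ of $v_0$, and $[y_i]'\le Ce^L[\phi]_M$. By \eqref{iso} and \eqref{ell}, the sum $\sum y_i*\mathcal G\psi_i$ differs from $(\delta_0+E_1)*\tilde\phi-E_1*\tilde\phi=\tilde\phi$ by a function supported within $1$ of $\tau$, whose norm $[\cdot]_M$ is at most $C\eta[\phi]_M$. So by \eqref{conv}, $r$ changes by $\phi+r_2$, where
\[
[\pi_{\tau'}r_2]_{M(\tau')}\le C\eta\,e^{-c(\tau'-\tau)^2}[\phi]_{M(\tau)} .
\]

\emph{Step 4: the exact solution.} For a function $\phi$ on the line, apply Step 3 to every $\pi_\tau\phi$ and add the results. The construction is linear in $\phi$, and $D$ is linear in $\nu$. So $r$ changes by $\phi+\mathcal E\phi$, where $\mathcal E$ is a linear operator of norm at most $C\eta$ for $|\!|\!|\cdot|\!|\!|$. We fix $\eta$ so that $C\eta\le1/2$, and take $\phi=-(I+\mathcal E)^{-1}r$. By \eqref{prep}, $|\!|\!|\phi|\!|\!|\le2$. Since $p$ is large, $\exp(L^C-L_{j+1}/2)\le e^{-L_{j+1}/3}$, and the stated bounds follow after normalizing $Y$.
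\end{proof}

\begin{lem}\label{l5}
After the correction of Lemma \ref{l4}, the sites of class $j$ can be closed in such a way that $[\pi_\tau r]_{L_{j+3}}\le e^{-L_{j+2}}$ for all $\tau$. At each of these sites, $\nu$ is replaced by its mean over the angle of the site, and $k$ changes by a function of norm $O(A)$ at scale $M^C$, supported where this angle acts.
\end{lem}

\begin{proof}
The angles of different sites of class $j$ act on disjoint intervals. Fix one such site, with angle $\theta_0$ on a circle of length $l\le CM$, and let $\theta''$ denote the other angles. The corrections of Lemma \ref{l4} and the old spike at this site form at most $C$ terms $yY$, with $[y]'=o(1)$ and $\|Y\|_M\le1$. Truncate each $y$ at $M^8$, using a cutoff supported in the core. The resulting density $\nu_1$ satisfies $\|\nu_1-1\|_{CM^8}=o(1)$, and has the same mean $\tilde\nu$ over $\theta_0$ as $\nu$. Define $\vartheta(v,\theta'',z)$ by
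\[
\int_0^\vartheta\frac{\nu_1(v,x,\theta'')}{\tilde\nu(v,\theta'')}\,dx=z,
\]
and put
\[
\tilde k(v,\theta'')=k\big(v,\vartheta(v,\theta'',\Omega v),\theta''\big),
\]
where $\Omega$ is a large fixed power of $M$. The part of $k$ that depends on $\theta_0$ has norm $O(A)$. So $\tilde k-k$ has norm $O(A)$ at scale $M^C$.

The error was zero before this operation, so the new $r$ is given by \eqref{chg}. We claim that $r=O(e^{-3M})$. The region $d>M$ may be discarded by \eqref{ker}, and in the remaining region $M$ varies by $O(1)$, by \eqref{par}. For the purpose of this estimate, truncate the functions in the spikes of $\mu$ at $(10M)^4$. They change by $O(e^{-8M})$ in the $C^1$ norm, so $r$ changes by $O(e^{-3M})$. Now $\mu$ has scale $CM^4$. By \eqref{g2}, the passage from $\nu$ to $\nu_1$ then contributes $O(e^{-cM^2})$.

If $z$ is uniform modulo $l$, then $\vartheta$ has density $\nu_1/\tilde\nu$. Hence, for fixed $t$, the passage from $(k,\nu_1)$ to $(\tilde k,\tilde\nu)$ contributes an integral $\int\Psi(v,\Omega v)\,dv$, where $\Psi(v,z)$ has compact support in $v$, has period $l$ and mean zero in $z$, and has norm at most $\ell^CM^Ce^{-cd^2}$ at a scale $M^C$ that does not depend on $\Omega$. Expand $\Psi$ in a Fourier series in $z$ and apply \eqref{g2} in $v$. If the exponent in $\Omega$ is large enough, this integral is $O(e^{-M^2-cd^2})$. The claim follows.

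On the other hand, Lemma \ref{l2}(ii) requires only three derivatives in $v$, and so gives $[\pi_\tau r]_M\le\ell^CM^C$. By Lemma \ref{l2}(iii),
\[
[\pi_\tau r]_{L_{j+3}}\le CL_{j+3}^4e^{-3M}+e^{M-L_{j+3}}\ell^CM^C\le e^{-M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Start from Lemma \ref{l3}. At step $j=0,1,\dots$, prepare the state and apply Lemmas \ref{l4} and \ref{l5}. We check that the result is a state of order $j+1$.

Property (d) is Lemma \ref{l5}. Averaging over an angle removes the corrections and the spike at its site, and does not increase the norm of $\nu^0-1$. This gives (b).

An initial angle has $A\asymp\ell^{-21}$ and is removed at a step with $M\le L_5$. An angle introduced at step $i$ has $A=e^{-L_{i+1}}$ and is removed at step $i+3$, with $M=L_{i+5}$. This gives (a).

Step $i$ raises the scale to $L_{i+2}^C\le L_{i+2}^{\sqrt p}$, and does not alter $h$, $k$, $\mu^0$ or $\nu^0$ on the cores of classes $i+1$ and $i+2$. Reopening a site does not raise the scale. In the state of order $j+1$, the sites of classes $j+1$ and $j+2$ were last closed at steps $j-3$ and $j-2$, if at all. So their cores have scale at most $L_j^C\le L_{j+1}$. Finally, the derivatives up to order four of all the changes made to $h_0$ and $k_0$ sum to at most
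\[
\ell^{-21}L_5^C+\sum_{i\ge1}e^{-L_{i+1}}L_{i+5}^C=o(\kappa).
\]
This gives (c), and the induction is complete.

The same series converges for derivatives of any fixed order, and the amplitudes of the remaining angles tend to zero. So the functions $h_{(j)},k_{(j)}$ of the successive states converge to $C^\infty$ functions $h(u)$, $k(v)$ that do not depend on the angles. By \eqref{curv}, $h''<0<k''$, and $h',k'$ lie between positive constants. Thus $F=h^{-1}$ and $G=k^{-1}$ have the required shape.

Let $H_j,D_j$ belong to the state of order $j$, and let $H,D$ belong to $(h,k)$. For a smooth function $\psi$ with compact support,
\[
\int\psi\,(D_j-D)\,dt=-\iint\psi'(u+v)(H_j-H)\,du\,dv .
\]
Here $|H_j-H|\le\sup_\theta|h_{(j)}-h|+\sup_{\theta'}|k_{(j)}-k|$, which tends to zero and is bounded by $\kappa(u)+\kappa(v)$. So the right side tends to zero. By (d), $D_j\to\Phi$ uniformly. Hence $D=\Phi$, that is, $F(Z_1)+G(Z_2)$ is standard normal.
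\end{proof}

\end{document}
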